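# Constant-Factor Delay-Optimal Peer Offloading in Markovian Small-Cell Networks with a Shared LAN and Slightly Relaxed Energy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Small-cell base stations (SBSs) that share a local area network (LAN) can reduce computation delay by passing tasks to one another. The known guarantee for this model compares with the best way of splitting arrival rates. We compare with the best of all non-anticipating policies, which may watch every queue, preempt tasks and move them repeatedly. We assume Poisson arrivals, exponential processing and transmission times, known rates and instantaneous control messages. For any $\delta\in(0,1/2]$, we construct a policy whose mean delay is $O(1/\delta)$ times the optimum, while each SBS spends at most $1+\delta$ times its long-term computation energy budget. The hidden constant does not depend on the number of SBSs, their speeds, their loads, their budgets or the LAN bandwidth. Without budgets, the policy is within an absolute constant factor of optimal, and a small family of linear programs determines the optimal delay up to such a factor. It follows that rate splitting loses a factor $\Theta(N)$ in the worst case on $N$ SBSs without budgets.

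## I. Introduction

Mobile edge computing places servers at SBSs, one wireless hop from the users. These servers are small and unevenly loaded, so neighboring SBSs gain by exchanging tasks. Chen, Zhou and Xu [1] gave a model of such *peer offloading* with three features. The SBSs differ in speed and have their own task streams. The LAN between them is itself a queue. Each SBS has a long-term energy budget.

Their algorithm, OPEN, approaches the delay of an oracle. However, both OPEN and the oracle only split arrival rates. Neither looks at a task queue, so one SBS may be idle while another has a long backlog. This leaves the underlying question open: how small can the delay be, and which policy achieves it?

The question is a constrained control problem with $N$ unbounded queues, and it poses three difficulties. First, the bottleneck may be one SBS, the LAN, the total processing capacity, or all of these at different scales. Second, near full load a typical server may be allowed to idle only a fraction $1/N$ of the time. Protecting each server by a separate tail bound then costs a factor $\log N$. Third, the LAN may be almost saturated, so an idle SBS cannot simply fetch a task when it needs one.

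We answer the question up to a constant factor, for Poisson arrivals, exponential times, known rates and instantaneous control messages. Our contributions are the following.

1) We give a linear feasibility problem that bounds the delay of every non-anticipating policy from below (Theorem 1).

2) We turn any of its solutions into a policy, POST (Peer Offloading with Stocks and Thresholds). Its delay is $O(1/\delta)$ times the optimum, and it exceeds no budget by more than a factor $1+\delta$ (Theorem 2). POST decides on arrival whether to offload a task, moves it at most once and never preempts.

3) We extend the guarantee to arrival rates that are drawn independently in each time slot, with each slot evaluated in steady state as in [1] (Theorem 3).

4) For networks without budgets, we derive explicit delay laws (Theorem 4). We also show that rate splitting loses a factor $\Theta(N)$ in the worst case. Even queue-aware policies can lose $\Omega(N)$ if no SBS may both send and receive (Theorem 5).

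Section II discusses related work and Section III gives the model. Section IV presents the lower bound, Section V presents POST, and Section VI treats examples. Section VII concludes. The proofs are in the appendices.

## II. Related Work

**Table I. Comparison with earlier results**

| Feature | [1], [2] | [5]–[8] | [9], [10] | POST |
|---|---|---|---|---|
| Reacts to queue fluctuations | No | Yes | Yes | Yes |
| Unequal peer servers | Yes | Yes | No | Yes |
| Limited transfer rate | Yes | No | Yes | Yes |
| Individual energy budgets | In [1] | No | No | Up to $1+\delta$ |
| Type of result | Best split | Asymptotic | Asymptotic | Constant factor, all rates |

Optimal rate splitting over a congested network goes back to Tantawi and Towsley [2]. The work [1] adds energy budgets and time-varying rates. Recent queueing models of edge offloading also optimize static policies [11]. Sender-initiated and receiver-initiated threshold rules were studied through approximate models in [3], [4].

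Optimality results for queue-aware control of such systems are mostly asymptotic. Some fix the network and let the load approach capacity [5], [6]. Others let the number of servers grow [7], [8]. These models have no congested transfer link.

The closest results on limited transfers are those of Tsitsiklis and Xu [9] and of Spencer, Sudan and Xu [10]. They find a logarithmic delay law, for a many-server limit and for a single queue with a bounded rate of redirection. Khanna [12] obtains network-independent ratios for a different problem, in which speeds can be scaled and energy is added to the delay. We know of no earlier constant-factor guarantee for load sharing over a link of limited bandwidth.

Several of our ingredients have known sources. Linear programs built from drift identities appear in [13], [14]. Thresholds and requests for work appear in [3], [10], safety stocks in [5], and the emulation of a virtual network in [15]. Lemma 3 combines the forward-backward martingale decomposition of Lyons and Zheng [16] with Kingman's argument [17]. The potential in Lemma 4 is modeled on Burkholder's approach to Doob's maximal inequality [18]. Theorem 3 uses the drift-plus-penalty method [19], as in [1].

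## III. System Model

### A. Network and workload model

The SBSs are indexed by $\mathcal N=\{1,\dots,N\}$. Tasks reach SBS $i$ as a Poisson process of rate $\phi_i\ge0$, and $\Phi=\sum_i\phi_i>0$. Processing a task at SBS $i$ takes an exponential time of rate $\mu_i>0$. Sending a task over the shared LAN takes an exponential time of rate $\nu>0$, which is $1/\tau$ in [1].

All these times are independent and are not known in advance. The rates are known, and control messages take no time. We omit radio delay and radio energy, which do not depend on the offloading decisions.

As in [1], each processed task costs a fixed amount of energy. The budget of SBS $i$ is therefore a bound $b_i\in[0,\mu_i]$ on its long-run throughput. We say that there are *no budgets* if $b_i=\mu_i$ for all $i$.

### B. SBS peer offloading

Let $Q_i(t)$ be the number of tasks at SBS $i$, including those that wait for the LAN or are being sent from $i$. Let $Q=\sum_iQ_i$. The system starts empty.

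A *policy* uses the past and its own randomness to choose $u_i(t)\in[0,1]$ and $v_{ij}(t)\ge0$ for $j\neq i$, with $\sum_{i\ne j}v_{ij}\le1$. Both $u_i$ and $v_{ij}$ vanish when $Q_i=0$. A task is completed at $i$ with intensity $\mu_iu_i$, and a task moves from $i$ to $j$ with intensity $\nu v_{ij}$. Thus idling, preemption and repeated offloading are all allowed.

### C. Problem formulation

For a process $Z$, write $\langle Z\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E Z(t)\,dt$. The problem is

$$\textbf{P1}\qquad \text{minimize } D=\langle Q\rangle\quad\text{subject to}\quad\langle\mu_iu_i\rangle\le b_i\ \ \text{for all } i.$$

By Little's law, the *delay cost* $D$ is $\Phi$ times the mean task delay. Let $D^*$ be the infimum, which we assume is finite.

The optimal strategies of [1] are *splits*. A split has loads $\omega_i$ with $\sum_i\omega_i=\Phi$. SBS $i$ keeps each arrival with probability $\min\{1,\omega_i/\phi_i\}$. The other tasks go to SBS $j$ with probability proportional to $(\omega_j-\phi_j)^+$. This is a Jackson network, and when it is stable,

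$$D=\sum_i\frac{\omega_i}{\mu_i-\omega_i}+\frac{\lambda}{\nu-\lambda},\qquad\lambda=\sum_i(\phi_i-\omega_i)^+.\tag{1}$$

Below, $f\lesssim g$ means that $f\le Cg$ for an absolute constant $C$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## IV. A Lower Bound for All Policies

For $\alpha\ge0$, $m>0$ and an integer $k\ge1$, define

$$U(\alpha,m,k)=\frac m{\Sigma_k},\qquad\Sigma_k=\sum_{j=0}^{k-1}(\alpha/m)^j,$$

and put $U(\alpha,0,k)=0$. This is the unused service rate of an M/M/1 queue with arrival rate $\alpha$, service rate $m$ and room for $k-1$ tasks.

Fix a target delay cost $J>0$. Put $\theta=1/(4J+2)$ and $\hat\mu_i=\min\{\mu_i,2\omega_i\}$. Problem **P2**$(J)$ asks for throughputs $\omega_i$, sending rates $a_i$ and mean queue lengths $x_i$ such that

$$\textstyle\sum_i\omega_i=\Phi,\qquad0\le\omega_i\le\min\{b_i,\mu_ix_i\},\qquad\sum_ix_i\le J,\tag{2a}$$

$$\textstyle a_i\ge(\phi_i-\omega_i)^+,\qquad\sum_ia_i\le\nu\min\{1,J\},\tag{2b}$$

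$$a_i+\mu_i-\phi_i\ge U(\phi_i,\mu_i,k)\,(1-x_i/k)\quad\text{for }k=1,2,4,\dots\text{ with }k<4J,\tag{2c}$$

$$\textstyle\sum_i\hat\mu_i\ge(1+\theta)\Phi,\tag{2d}$$

$$\textstyle\sum_i\big((1+\theta)\phi_i-\hat\mu_i\big)^+\le\nu.\tag{2e}$$

Constraint (2c) says that a short queue needs spare processing capacity or LAN traffic. Constraints (2d) and (2e) say that the servers and the LAN need a relative margin of order $1/J$. With auxiliary variables, P2$(J)$ is a linear program with $O(N\log(2+J))$ constraints.

**Theorem 1.** *If some policy meets the budgets and has delay cost at most $J$, then P2$(J)$ is feasible.*

*Proof.* See Appendix A. ∎

By Theorem 1 and (2a), $J_0=\Phi/\max_i\mu_i$ is at most $D^*$. Testing $J_0,2J_0,4J_0,\dots$ therefore yields a solution with $J\le2D^*$.

## V. Queue-Aware SBS Peer Offloading

POST takes a solution of P2$(J)$ and a parameter $\delta\in(0,1/2]$. If $J\le1/2$, it is the split with loads $\omega_i$. We now define it for $J>1/2$.

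POST is driven by a virtual system of *tokens*. Every task that joins a processing queue comes with a token, but a token need not come with a task. The extra tokens make the counters defined below independent of each other.

### A. SBS categories

Define the working capacities $c_i$ and the slacks

$$c_i=\omega_i+\delta\min\{\omega_i,\mu_i-\omega_i\},\qquad e_i=a_i-(\phi_i-c_i)^+,$$

$$s=\sum_ic_i-\Phi,\qquad\Delta=\nu-\sum_i(\phi_i-c_i)^+.$$

If $\omega_i\ge\mu_i/2$, then $x_i\ge1/2$. In this case let $k_i$ be the power of two in $[2x_i,4x_i)$. There are three categories.

- **Light SBS:** $\omega_i<\mu_i/2$. Put $\beta_i=(c_i-\phi_i)^+$.
- **Sink SBS:** $\omega_i\ge\mu_i/2$ and $c_i-\phi_i>e_i/8$. Put $n_i=c_i$, $d_i=c_i-\phi_i$ and $\beta_i=7d_i/8$.
- **Exchange SBS:** every other SBS. Put $n_i=d_i=\min\{c_i,e_i/8\}$ and $\beta_i=7d_i/8$. Also put $K_i=\lceil192/\delta\rceil k_i$ and $w_i=(c_i-d_i)/K_i$.

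Let $\beta$, $d$ and $w$ be the sums of the $\beta_i$, $d_i$ and $w_i$ over the SBSs where they are defined. Reading division by zero as $\infty$, set

$$\eta_1=\min\Big\{1,\frac{\min\{s,\Delta\}}{4w}\Big\},\qquad\eta_2=\min\Big\{\frac1{16},\frac s{4d}\Big\}.$$

A *counter* $(\alpha,m,K)$ holds $X\in\{0,\dots,K-1\}$ tokens, where $K=\infty$ is allowed if $\alpha<m$. *Up ticks* add a token and occur at Poisson rate $\alpha$. *Down ticks* remove a token and occur at Poisson rate $m$. An up tick at $X=K-1$ is an *overflow*, and a down tick at $X=0$ is a *miss*. Neither changes $X$.

In stationarity the miss rate is $U=U(\alpha,m,K)$, where $U(\alpha,m,\infty)=m-\alpha$. The overflow rate is $\alpha-m+U$.

The SBSs keep the counters in Table II. Each guest counter and each home counter also has a *stock* of tokens, which has its own *drain ticks*.

**Table II. Counters**

| Counter | Kept by | $\alpha$ | $m$ | $K$ | Drain rate |
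|---|---|---|---|---|---|
| Light | light SBS | $c_i$ | $\mu_i$ | $\infty$ | no stock |
| Guest | sink or exchange SBS | $n_i-d_i/8$ | $n_i-\eta_2d_i$ | $\infty$ | $\eta_2d_i$ |
| Home | exchange SBS with $d_i<c_i$ | $\phi_i$ | $c_i-d_i-\eta_1w_i$ | $K_i$ | $\eta_1w_i$ |

### B. The algorithm

Each SBS serves its *processing queue* in order of arrival, without idling. The tasks that it *exports* wait for the LAN instead. Its *server clock* ticks at each completion, and at simulated rate $\mu_i$ while the processing queue is empty. This clock is a Poisson process of rate $\mu_i$.

Let $\lambda$ be the total stationary export rate under step 1 below. Let $\pi$ be the total miss rate of the guest and home counters. POST is in *pull mode* if $\beta+\pi\le2\lambda$.

The LAN works in consecutive *frames*, whose lengths are exponential with rate

$$\nu'=\lambda+\min\{\Delta/2,\ s/8\}.$$

Lemma 2 shows that $\nu'\le\nu$. With probability $1-\nu'/\nu$, a frame begins with an exponential pause of rate $\nu'$. It ends with one transmission, which is simulated if the frame carries no task. Multiplying Laplace transforms shows that the total length has the stated law.

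**Algorithm 1: POST.** Draw the counters independently from their stationary laws. Start with empty stocks and an empty first-in-first-out list of labeled tokens, called the *push line*.

1. **Arrival at SBS $i$.**
   - A light SBS keeps the task with probability $\min\{1,c_i/\phi_i\}$ and otherwise exports it. A kept task is an up tick of its counter.
   - A sink SBS keeps the task, which is an up tick of its guest counter.
   - At an exchange SBS, the arrival is an up tick of the home counter. The task is exported if this tick is an overflow, and kept otherwise. If there is no home counter, the task is exported.
2. **Server clock tick.** Assign the tick at random to at most one counter or stock of the SBS, so that down ticks and drain ticks have the rates in Table II. At a sink or exchange SBS these rates sum to $c_i\le\mu_i$.
   - A drain tick removes a token from the stock, if there is one.
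   - In pull mode, a miss of a guest or home counter posts a *request*. It also removes a token from that counter's stock, if there is one.
3. **Start of a frame.** Take the oldest waiting exported task, if any. Take a waiting request, with priority to home counters, and address the frame to its SBS. If no request waits, address the frame to SBS $i$ with probability $\beta_i/\beta$.
4. **End of a frame.** The task, if any, joins the processing queue of the addressee. If the frame took a request, add a token to the requesting counter's stock. Otherwise append a token, labeled with the addressee, to the push line.
5. **Release.** At each tick of a Poisson clock of rate $\beta$, take the first token of the push line. If the line is empty, create a token with label $i$ with probability $\beta_i/\beta$. The token is an up tick of the light or guest counter of the SBS on its label.

Requests absorb the fluctuations of individual SBSs. They use at most half of the frames, so they are served quickly even when the LAN is nearly saturated. The push line absorbs the fluctuations of the total. It acts as one central buffer, although its tasks have already reached their destinations.

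### C. Performance analysis of POST

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every network of Section III, every solution of P2$(J)$ and every $\delta\in(0,1/2]$, POST satisfies*

$$D\le\frac{CJ}\delta,\qquad\langle\mu_iu_i\rangle\le\omega_i+\delta\min\{\omega_i,\mu_i-\omega_i\}\le(1+\delta)b_i\quad\text{for all }i.$$

*In particular, the solution found in Section IV gives $D\le2CD^*/\delta$.*

*Proof.* See Appendix B. ∎

Suppose that there are no budgets, and take $\delta=1/2$. Then POST is feasible for P1 and within a factor $4C$ of optimal. If $J^\circ$ is the infimum of the $J$ for which P2$(J)$ is feasible, then

$$J^\circ\le D^*\le2CJ^\circ.\tag{3}$$

To meet budgets exactly, one can run POST with the budgets $b_i/(1+\delta)$. The comparison is then with the optimum for those smaller budgets.

### D. Time-varying workloads

Now let the arrival rates $\boldsymbol\phi^t$ be drawn independently in each slot $t$ from a fixed distribution on a finite set. They are observed at the start of the slot. As in [1], a slot is charged the long-run delay cost and throughputs of the policy used in it. Transients between slots are not modeled.

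Keep deficit queues $q_i$, initially zero, and fix $V>0$ and $D_{\max}$. In each slot, minimize $VJ+\sum_iq_i\omega_i$ over $J\le D_{\max}$ and over the solutions of P2$(J)$ for $\boldsymbol\phi^t$ with no budgets. Run POST on the minimizer, and update $q_i\leftarrow(q_i+\omega_i-b_i)^+$.

**Theorem 3.** *Consider any fixed rule that chooses the policy of each slot from $\boldsymbol\phi^t$ and fresh randomness. Suppose that its delay cost is always at most $D_{\max}$ and has mean $D^{\rm ref}$, and that its mean throughputs are at most $b_i$. Then the scheme above has long-term mean throughputs at most $(1+\delta)b_i$, and long-term mean delay cost at most*

$$\frac C\delta\Big(D^{\rm ref}+\frac{\sum_i\mu_i^2}{2V}\Big).$$

*Proof.* See Appendix C. ∎

## VI. Delay Laws and the Price of Rate Splitting

In this section the rates are constant and there are no budgets.

**Theorem 4.** *Let $\mu_i=1$ for all $i$.*

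*(a) If $\phi_i=\rho\in[1/2,1)$ for all $i$, then*

$$D^*\asymp N+\frac1{1-\rho}+\frac N{1-\rho+\nu/N}.$$

*(b) Let $N=2n$, with $n$ hot SBSs of arrival rate $1+p$ and $n$ SBSs without arrivals. If $\nu=n(p+e)$ and $0<e\le p\le1/2$, then*

$$D^*\asymp\frac np\log\Big(1+\frac pe\Big)+\frac1e.$$

Part (b) is a finite-network counterpart of the logarithmic law in [9], [10].

Call a policy *one-way* if no SBS both sends and receives tasks. The optimal splits of [1] are one-way.

**Theorem 5.** *Every network without budgets has a split with delay cost at most $8(N+1)D^*$. Conversely, in the network of Theorem 4(a) with $\nu=N$ and $\rho=1-1/(2N)$, we have $D^*\lesssim N$, while every one-way policy has delay cost at least $N^2/8$.*

*Proof of Theorems 4 and 5.* See Appendix D. ∎

Thus the division into pure senders and pure receivers, which is optimal for splits, must be abandoned to approach the true optimum.

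## VII. Conclusion

For Markovian peer offloading over a shared LAN, a non-preemptive policy that moves each task at most once comes within a constant factor of every non-anticipating policy. With energy budgets, the factor is $O(1/\delta)$ and the budgets are relaxed by a factor $1+\delta$. We have not obtained an absolute constant with exact budgets. The constant in our proof is large and has not been optimized. General task size distributions and strategic SBS owners remain open.

## Appendix A: Proof of Theorem 1

For $m>0$ we have $\alpha-m+U=\alpha(\alpha/m)^{k-1}/\Sigma_k$. Together with the definition of $U$, this gives two facts, which also hold for $m=0$.

- **(U1)** $U$ is nondecreasing in $m$ and nonincreasing in $k$. If $\alpha\le m$, then $m/k\le U\le m-\alpha+\alpha/k$.
- **(U2)** If $\alpha\ge m$, then $U\le m/k$ and $\alpha-m+U\ge\alpha/k$. Moreover $U(\alpha,m,nk)\le U(\alpha,m,k)/n$ for every integer $n\ge1$.

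Put $\gamma(z)=\Sigma_{k-1-z}/\Sigma_k$ for $-1\le z\le k-1$, with $\Sigma_0=0$, and $\gamma(z)=0$ for $z\ge k$. If $m=0$, put $\gamma(-1)=1$ and $\gamma=0$ elsewhere. Then $0\le\gamma\le1$, $\gamma(-1)=1$ and $\gamma(k-1)=0$. Since $\Sigma_{j+1}=1+(\alpha/m)\Sigma_j$,

$$m\gamma(z-1)-\alpha\gamma(z)=U\cdot\mathbf 1\{z<k\}\qquad(z\ge0).\tag{4}$$

Fix a policy as in the theorem. We have $\mathbb EQ(t)\ge\mathbb EQ(T)-\Phi(T-t)$ for $t\le T$, and $\int_0^T\mathbb EQ=O(T)$. Hence $\mathbb EQ(T)=O(\sqrt T)$. So every function of the queue lengths with bounded increments has time-average expected drift zero.

Choose times $T_n\to\infty$ along which the time averages of all $\mathbb EQ_i$, $\mathbb Eu_i$ and $\mathbb Ev_{ij}$ converge. Denote the limits by bars, and set

$$x_i=\bar Q_i,\qquad\omega_i=\mu_i\bar u_i,\qquad a_i=\nu\sum_j\bar v_{ij}.$$

Zero drift of $Q$ gives $\sum_i\omega_i=\Phi$, and zero drift of $Q_i$ gives $a_i\ge\phi_i-\omega_i$. Also $u_i\le Q_i$ and $\sum v_{ij}\le\min\{1,Q\}$. This proves (2a) and (2b).

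**Lemma 1.** *Let $Z=\sum_{i\in\mathcal A}Q_i$ for a set $\mathcal A\subseteq\mathcal N$. Suppose that $Z$ increases with intensity at least $\alpha$ and decreases with intensity at most $m+g(t)$, where $g$ is a nonnegative linear combination of the controls. Then for every $k\ge1$,*

$$\bar g\ge\alpha-m+U(\alpha,m,k)(1-\bar Z/k).$$

*Proof.* Let $f$ have increments $f(z+1)-f(z)=1-\gamma(z)\in[0,1]$. By (4), the drift of $f(Z)$ is at least

$$\alpha(1-\gamma(Z))-m(1-\gamma(Z-1))-g=\alpha-m+U\cdot\mathbf 1\{Z<k\}-g.$$

Use $\mathbf 1\{Z<k\}\ge1-Z/k$ and average over time. ∎

Taking $\mathcal A=\{i\}$, $\alpha=\phi_i$, $m=\mu_i$ and $g=\nu\sum_jv_{ij}$ gives (2c).

Next take $k=\lfloor2J\rfloor+1$, so that $\bar g\ge\alpha-m+U/2$ and $1/(2k)\ge\theta$. If $\alpha\le m$, then (U1) gives $m+\bar g\ge\alpha+\alpha/(2k)$. If $\alpha>m$, then (U2) gives $m+2\bar g\ge\alpha+(\alpha-m+U)\ge\alpha+\alpha/k$. In both cases,

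$$m+2\bar g\ge(1+\theta)\alpha.$$

For any set $\mathcal A$, apply this with

$$\alpha=\sum_{i\in\mathcal A}\phi_i,\qquad m=\nu+\sum_{i\in\mathcal A:\,2\omega_i\ge\mu_i}\mu_i,\qquad g=\sum_{i\in\mathcal A:\,2\omega_i<\mu_i}\mu_iu_i.$$

We obtain $\sum_{i\in\mathcal A}((1+\theta)\phi_i-\hat\mu_i)\le\nu$. Since $\mathcal A$ is arbitrary, (2e) follows. For $\mathcal A=\mathcal N$, transfers do not change $Z$, so the term $\nu$ can be omitted. This gives (2d). ∎

## Appendix B: Proof of Theorem 2

If $J\le1/2$, then (2a) and (2b) show that every queue in (1) has utilization at most $1/2$. Hence $D\le2\sum_ix_i+2J\le4J$, and the throughputs are $\omega_i$.

From now on let $J>1/2$, and put $\varepsilon=\delta\theta$. Then $4J/\delta\le1/\varepsilon\le8J/\delta$, so it suffices to bound the delay cost by $O(1/\varepsilon)$.

### 1. The parameters

Let $\Phi_1$ be the total arrival rate of the SBSs that are exchange SBSs or have $\phi_i>c_i$. Let $\pi'=\pi$ in pull mode, and $\pi'=0$ otherwise.

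**Lemma 2.**

*(a) $\varepsilon\Phi\le s\le\Phi/2$, $\ \Delta>0$, and $\lambda\le\Phi_1\le4\Delta/\varepsilon$.*

*(b) Every $d_i$ is positive, and $\sum K_i+\sum n_i/d_i\lesssim1/\varepsilon$.*

*(c) Every home counter has $0<m\le\phi_i$ and $U\le m/K_i\le w_i$. Also $w\le\lambda$.*

*(d) $\lambda\le\nu-\Delta/2$ and $\beta+\pi'\ge\lambda+s/4$.*

*(e) In pull mode, $\pi\le\lambda/2$, $\ s\le2\lambda$ and $d\le3\lambda$.*

*Proof.* We have $c_i=(1-\delta)\omega_i+\delta\hat\mu_i$, so (2d) and $\hat\mu_i\le2\omega_i$ give the bounds on $s$. By convexity, (2b) and (2e) give

$$\sum_i\big((1+\varepsilon)\phi_i-c_i\big)^+\le\nu.$$

Hence $\Delta\ge\varepsilon\sum_{i:\phi_i>c_i}\phi_i$. If this sum is empty, then $\Delta=\nu$. So $\Delta>0$. By (2b), $e_i\ge0$ and $\sum_ie_i\le\Delta$.

Let $i$ be a sink or exchange SBS. Then

$$e_i+(c_i-\phi_i)^+=a_i+c_i-\phi_i=(a_i+\omega_i-\phi_i)+\delta(\mu_i-\omega_i)\ge\delta(a_i+\mu_i-\phi_i).$$

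Since $2x_i\le k_i<4J$, constraint (2c) and (U1) give

$$0<U(\phi_i,c_i,k_i)\le\frac2\delta\big(e_i+(c_i-\phi_i)^+\big).\tag{5}$$

For a sink SBS, the right side of (5) is at most $18d_i/\delta$. By (U1), $n_i/d_i\le18k_i/\delta$. For an exchange SBS, the right side is at most $3e_i/\delta$, so $e_i>0$ and $d_i>0$. Since $\sum k_i\le4J$, part (b) follows.

If an exchange SBS has $\phi_i\le c_i$, then (U1) and (5) give $\phi_i\le3k_ie_i/\delta\le3e_i/\varepsilon$. Thus $\Phi_1\le4\Delta/\varepsilon$. Only SBSs counted in $\Phi_1$ export tasks, which completes (a).

For an exchange SBS, let $m_i$ and $U_i$ be the down rate and the miss rate of its home counter. Set both to zero if it has none. If the counter exists, then $d_i=e_i/8$ and $0<m_i\le c_i-e_i/8\le\phi_i$. By (U1), (U2) and (5),

$$U_i\le\frac{\delta}{192}\,U(\phi_i,c_i,k_i)\le\frac{e_i}{64}=\frac{d_i}8.$$

By (U2), also $U_i\le m_i/K_i\le w_i$. In either case the export rate is

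$$\lambda_i=\phi_i-m_i+U_i=\phi_i-c_i+d_i+\eta_1w_i+U_i,\tag{6}$$

and (U2) gives $\lambda_i\ge\phi_i/K_i\ge w_i$. This proves (c).

A light SBS exports at rate $(\phi_i-c_i)^+$. Summing these rates and (6),

$$\lambda\le\nu-\Delta+\tfrac9{64}\sum_ie_i+\eta_1w\le\nu-\Delta/2.$$

A guest counter has miss rate $(1/8-\eta_2)d_i$. Adding the contributions of all SBSs and using (6),

$$s':=\beta+\pi-\lambda=s-\eta_1w-\eta_2d\ \ge\ s/2.$$

Moreover $\pi\le d/4$ and $\beta\ge7d/8$, so $\pi\le\frac29(\beta+\pi)=\frac29(\lambda+s')$.

In pull mode $s'\le\lambda$. This gives (e), and the rest of (d) follows from $s'\ge s/2$. Otherwise $s'>\lambda$, and $\beta-\lambda\ge\frac79s'-\frac29\lambda\ge\frac59s'\ge s/4$. ∎

### 2. Fluctuations of misses and overflows

We construct the system from independent Poisson processes for the arrivals, the server clocks, the frame ends and the releases. The token system does not depend on which tokens came with tasks. The label of a token in the push line does not affect the token system before its release.

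When we study tokens, we may therefore draw each label at the moment of release. The releases to the different SBSs are then independent Poisson processes of rates $\beta_i$. Consequently **the counters are independent and stationary**, with the rates in Table II.

For a counter $(\alpha,m,K)$, take $\gamma$ from Appendix A with $k=K$. If $K=\infty$, take $\gamma\equiv1$. By (4), in every state,

$$m\gamma(X-1)-\alpha\gamma(X)=U.\tag{7}$$

Put $\chi(x)=\sum_{z=0}^{x-1}\gamma(z)\ge0$.

A *stream* $H$ counts the misses, or the overflows, of a family of independent stationary counters. Its *activity* is the sum of $\alpha+m$ over the family. A Poisson process is the overflow stream of a counter $(\alpha,0,1)$. We write $H(r,t]$ for the count in the interval $(r,t]$.

**Lemma 3.** *Let $H$ be a stream of rate $h$ and activity $\sigma$. For all $t,\zeta>0$ and either sign,*

$$\mathbb E\sup_{0\le r\le t}\Big\{\pm\big(H(r,t]-h(t-r)\big)-\zeta(t-r)\Big\}\le1+\sigma/\zeta.$$

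The bound does not involve the sizes of the counters. This is essential for the stock estimate below.

*Proof.* Let $X$ be the vector of counter values. Put $\psi(X)=-\sum_j\chi_j(X_j)$ for misses, and $\psi(X)=\sum_j(X_j-\chi_j(X_j))$ for overflows. Define

$$M_t=H(0,t]-ht+\psi(X(t))-\psi(X(0)).$$

For misses, an up tick of counter $j$ changes $M$ by $-\gamma_j(X_j)$, and a down tick changes it by $\gamma_j(X_j-1)$. For overflows, the changes are $1-\gamma_j(X_j)$ and $\gamma_j(X_j-1)-1$. By (7), $M$ is a martingale. It has stationary increments, and its jumps have size at most one and total rate at most $\sigma$.

Stationary birth-death chains are reversible. Given their paths, the misses and overflows are Poisson processes whose rates depend only on the current state. Hence $(X,H)$ is reversible. So, up to its values at jump times,

$$\hat M_u=H(t-u,t]-hu+\psi(X(t-u))-\psi(X(t)),\qquad0\le u\le t,$$

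has the same law as $M$ on $[0,t]$. The terms in $\psi$ cancel in the identity

$$H(r,t]-h(t-r)=\tfrac12(M_t-M_r)+\tfrac12\hat M_{t-r}.\tag{8}$$

*Forward term.* The process $Z_t=\sup_{r\le t}\{\pm(M_t-M_r)-\zeta(t-r)\}$ is $\pm M_t-\zeta t$ reflected at zero. Since $((z+\xi)^+)^2\le z^2+2z\xi+\xi^2$,

$$0\le\mathbb EZ_T^2\le\sigma T-2\zeta\int_0^T\mathbb EZ_t\,dt.$$

By stationarity of the increments, $\mathbb EZ_t$ is nondecreasing in $t$. Hence $\mathbb EZ_t\le\sigma/(2\zeta)$ for all $t$.

*Backward term.* Let $\vartheta=\min\{1,\zeta/\sigma\}$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the process $\exp(\vartheta(\pm M_u-\zeta u))$ is a supermartingale. Thus $\sup_u(\pm\hat M_u-\zeta u)$ exceeds $z$ with probability at most $e^{-\vartheta z}$. Its mean is at most $1+\sigma/\zeta$.

Combining the two bounds through (8) proves the lemma. ∎

We use the lemma in the following form. Consider a signed sum of at most three streams, which need not be independent of each other. Suppose that its net rate is at most $-\zeta<0$ and that the activities sum to at most $\sigma$. Giving each stream a drift $\zeta/3$, we obtain

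$$\mathbb E\sup_{r\le t}\sum_j\pm H_j(r,t]\le3+3\sigma/\zeta.\tag{9}$$

### 3. The stocks

**Lemma 4.** *In pull mode, consider a guest or home counter $(\alpha,m,K)$ with miss rate $U$ and drain rate $\ell$. Let $R$ be the size of its stock. Let $S$ be the number of its outstanding requests, including one taken by the current frame. For every integer $k\ge2$,*

$$\int_0^T\mathbb ER\,dt\le kT+\frac{2U+16m/k}{\ell}\int_0^T\mathbb ES\,dt+\frac{k^2}{2\ell}.$$

*Proof.* Define

$$y=S-\chi(X),\qquad\Gamma=\max\{k,R+S\},\qquad z=2y-\Gamma,\qquad\Psi=\Gamma^2+(z^+)^2.$$

Then $z^+\le S$ and $\Psi(0)=k^2$. If $z>-2$, then $2S\ge k-1\ge k/2$. Thus $\mathbf 1\{z>-2\}\le4S/k$. We bound the effect of each kind of event on $\Psi$.

*Delivery of a token.* The sum $R+S$ is unchanged and $y$ decreases. So $\Psi$ does not increase.

*Ticks of the counter.* First hold $\Gamma$ fixed. An up tick changes $y$ by $-\gamma(X)$. A down tick changes $y$ by $\gamma(X-1)$, also when it is a miss. By (7), these changes have mean rate $U$, and their squares have mean rate at most $\alpha\gamma(X)+m\le2m$. For $|\xi|\le2$,

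$$((z+\xi)^+)^2-(z^+)^2\le2z^+\xi+\xi^2\,\mathbf 1\{z>-2\}.$$

The resulting drift of $\Psi$ is therefore at most $(4U+32m/k)S$.

Now update $\Gamma$. It changes only at a miss with $R=0$ and $\Gamma=S$ beforehand. After such a miss $y=\Gamma+1$. Raising $\Gamma$ by one then changes $\Psi$ by

$$2(\Gamma+1)^2-\Gamma^2-(\Gamma+2)^2=-2.$$

So the drift bound remains valid.

*Drain ticks.* If $R>0$ and $R+S>k$, then $\Gamma$ falls by one and $z$ rises by one. The change in $\Psi$ is at most $-2\Gamma+2+2z^+\le-2(R-1)$. Otherwise $\Psi$ is unchanged and $R\le k$. In both cases the change is at most $-2(R-k)$.

The total drift of $\Psi$ is thus at most $-2\ell(R-k)+(4U+32m/k)S$. Integrate, and use $\Psi(T)\ge0$. ∎

### 4. Completion of the proof

Let $A$, $P$, $F$ and $G$ be the streams of exports, requests, frame ends and releases. Outside pull mode, $P=0$ and all stocks stay empty. By Lemma 2, the activities of these streams are at most $2\Phi_1$, $5\Phi$, $\nu'\le2\Phi$ and $\beta\le2\Phi$, respectively.

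*Counters.* A light counter has $c_i\le\frac32\omega_i\le\frac34\mu_i$, so its mean is at most $6x_i$. A guest counter has $m-\alpha\ge d_i/16$, so its mean is at most $16n_i/d_i$. A home counter is below $K_i$. By Lemma 2(b), the total mean is $O(1/\varepsilon)$.

*Exported tasks.* The number of tasks that wait for a frame is

$$Y(t)=\sup_{r\le t}\{A(r,t]-F(r,t]\}.$$

Put $\zeta=\nu'-\lambda=\min\{\Delta/2,s/8\}$. By (9) and Lemma 2(a),

$$\mathbb EY(t)\lesssim1+\Phi_1/\zeta\lesssim1/\varepsilon.$$

*Requests.* In pull mode, the number of waiting requests is $\sup_{r\le t}\{P(r,t]-F(r,t]\}$. Because of their priority, the waiting home requests obey the same formula with their own stream, whose activity is at most $2\Phi_1$. At most one more request is in the current frame.

By Lemma 2(e), $\nu'-\pi\ge\lambda/2$ and $\nu'\le2\lambda$. Let $S_{\rm all}$ and $S_{\rm home}$ count all outstanding requests and the outstanding home requests. Then (9) gives

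$$\mathbb ES_{\rm all}(t)\lesssim\Phi/\lambda,\qquad\mathbb ES_{\rm home}(t)\lesssim\Phi_1/\lambda.\tag{10}$$

Both are $O(1/\varepsilon)$, since $\lambda\ge s/2\ge\varepsilon\Phi/2$.

*Push line.* At least $P(r,t]-S_{\rm all}(t)$ of the frames that end in $(r,t]$ deliver to stocks. The length $L$ of the push line therefore satisfies

$$L(t)\le S_{\rm all}(t)+\sup_{r\le t}\{F(r,t]-P(r,t]-G(r,t]\}.$$

By Lemma 2(d), the net rate $\nu'-\pi'-\beta$ is at most $-s/8$. By (9) and (10), $\mathbb EL(t)\lesssim1/\varepsilon+\Phi/s\lesssim1/\varepsilon$.

*Stocks.* Assume pull mode. For a home counter, apply Lemma 4 with $k=K_i$. By Lemma 2(c), the coefficient of $\int\mathbb ES$ is at most $18/\eta_1$. For a guest counter, take $k=\lceil2n_i/d_i\rceil$. The coefficient is then at most $9/\eta_2$. By Lemma 2(c) and 2(e),

$$\frac1{\eta_1}\le1+\frac{4\lambda}{\min\{s,\Delta\}},\qquad\frac1{\eta_2}\lesssim\frac\lambda s.$$

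Sum the inequalities of Lemma 4 over all stocks, divide by $T$, and use (10) and Lemma 2. The total stock $R_{\rm all}$ satisfies

$$\langle R_{\rm all}\rangle\lesssim\sum K_i+\sum\frac{n_i}{d_i}+\frac{\Phi_1}\lambda+\frac{\Phi_1}{\min\{s,\Delta\}}+\frac\Phi s\lesssim\frac1\varepsilon.$$

*From tokens to tasks.* Say that a token belongs to SBS $i$ if it is in one of its counters or stocks, or is in the push line with label $i$. Whenever a task joins the processing queue of $i$, that SBS gains a token. It loses tokens only at ticks of its server clock, at most one per tick. Each such tick also completes a task if the processing queue is nonempty.

By induction over events, the length of the processing queue never exceeds the number of tokens of the SBS. Hence $Q$ is at most $Y+1$ plus the total number of tokens. The bounds above give $D\lesssim1/\varepsilon\le8J/\delta$.

*Energy.* The number of tasks completed at $i$ by time $T$ is at most the number of tokens that $i$ has lost, plus the number that it holds. Tokens are lost at mean rate at most $c_i$. For a light SBS this follows from stationarity, and for the others from step 2 of the algorithm. The expected number held is $O(\sqrt T)$ by the argument of Appendix A, because tokens are created at a bounded rate and their number has a finite time average. Thus $\langle\mu_iu_i\rangle\le c_i$. ∎

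## Appendix C: Proof of Theorem 3

Let $(J^t,\boldsymbol\omega^t)$ be the minimizer in slot $t$. Apply Theorem 1 to the policy chosen by the reference rule, with its own throughputs as budgets. This gives a competing point in the minimization. Its value of $J$ is the delay cost of that policy, and its $\omega_i$ are at most the throughputs of that policy.

The choice of the rule is independent of the deficit queues, and $|\omega_i^t-b_i|\le\mu_i$. Hence

$$\mathbb E\Big[\tfrac12\sum_i\big(q_i(t+1)^2-q_i(t)^2\big)+VJ^t\Big]\le\tfrac12\sum_i\mu_i^2+VD^{\rm ref}.$$

Sum over $t<T$. The average of $\mathbb EJ^t$ is then at most $D^{\rm ref}+\sum_i\mu_i^2/(2V)$, and $\mathbb Eq_i(T)=O(\sqrt T)$. Since $\sum_{t<T}(\omega_i^t-b_i)\le q_i(T)$, the long-term average of $\mathbb E\omega_i^t$ is at most $b_i$. Now apply Theorem 2 in each slot. ∎

## Appendix D: Proof of Theorems 4 and 5

By (3), Theorem 4 only requires estimates of $J^\circ$.

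**Theorem 4(a).** Let P2$(J)$ be feasible. By (2a), $J\ge N/2$. By (2d), $4J+2\ge\rho/(1-\rho)$. Let $k$ be the power of two in $[2J/N,4J/N)$. Summing (2c) and using (U1) gives

$$\sum_ia_i+N(1-\rho)\ge\frac N{2k}\ge\frac{N^2}{8J}.\tag{11}$$

Since $\sum_ia_i\le\nu$, the lower bound follows.

For the upper bound, take

$$\omega_i=\rho,\qquad a_i=\frac\nu N,\qquad x_i=x=\max\Big\{1,\frac1{1-\rho+\nu/N}\Big\},\qquad J=Nx+\frac1{1-\rho}.$$

Constraints (2a) and (2b) are immediate. Constraints (2d) and (2e) hold because $(1+\theta)\rho\le1=\hat\mu_i$. Constraint (2c) is trivial for $k\le x$. For $k>x$, (U1) bounds its right side by

$$\Big(1-\rho+\frac1k\Big)\Big(1-\frac xk\Big)\le1-\rho+\frac{1-(1-\rho)x}k\le1-\rho+\frac\nu N.$$

**Theorem 4(b).** Let P2$(J)$ be feasible. By (2a), $J\ge n$. By (2e), $4J+2\ge1/e$. For a hot SBS, $U=p/((1+p)^k-1)$. Sum (2c) over the hot SBSs, with $k$ the power of two in $[2J/n,4J/n)$. This gives $U\le2e$, and hence

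$$\frac{4J}n\ge k\ge\frac1p\log\Big(1+\frac p{2e}\Big)\ge\frac1{2p}\log\Big(1+\frac pe\Big).$$

For the upper bound, give each hot SBS $\omega_i=1$, $a_i=p+e$ and $x_i=\lceil\log(1+p/e)/\log(1+p)\rceil$. Give each other SBS $\omega_i=p$, $a_i=0$ and $x_i=1$. Let $J=\sum_ix_i+1/e$.

Constraints (2a) and (2b) are immediate. Constraint (2c) holds at a hot SBS because $U\le e$ for $k\ge x_i$, and at the others because $U=1$. Constraints (2d) and (2e) hold because $\theta(1+p)\le e\le p$. ∎

**Theorem 5.** Take any $J>D^*$, so that P2$(J)$ is feasible. If $J\le1/2$, Appendix B gives a split of cost at most $4J$.

Otherwise, (2d) and (2e) show that the arrival rates $(1+\theta)\phi_i$ admit loads at most $\mu_i$ with LAN traffic at most $\nu$. Divide these loads by $1+\theta$. Each of the $N+1$ terms in (1) is then at most $1/\theta\le8J$. Letting $J$ decrease to $D^*$ proves the first claim, since the minimum of (1) over stable splits is attained.

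In the stated network, Theorem 4(a) gives $D^*\lesssim N$. Consider a one-way policy of finite delay cost $J$, and take its averages as in Appendix A. An SBS that sends receives nothing, so it has $a_i=\rho-\omega_i$. Every other SBS has $a_i=0$. Hence

$$\sum_ia_i\le\sum_i(\rho-\omega_i)^+=\sum_i(\omega_i-\rho)^+\le N(1-\rho)=\tfrac12.$$

Inequality (11) now gives $J\ge N^2/8$. ∎
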